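# HOW WIDE IS WIDE ENOUGH? A SHORT PROOF OF HETEROGENEOUS REALIZABILITY IN IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear-attention model can sometimes predict one agent's responses exactly from another agent's demonstrations. The heterogeneous realizability theorem of *Video or Action?* (Anonymous, 2026) gives necessary and sufficient conditions for this, including a sharp threshold on representation width. We give a shorter, self-contained proof of the full theorem, based on three observations. **(i)** If the learner's features are a linear readout $g=Dh$ of the representation, the demonstrator–learner cross-moment factors as $C_{fg}=\mathbb E[fh^\top]D^\top$. **(ii)** Rank–nullity applied to this product gives the width bound directly in its stated form. **(iii)** The same factorization shows that the bound is attained. The argument needs no quotient spaces, induced maps, orthogonalization of functions, or pseudoinverses.

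## 1 INTRODUCTION

In embodied in-context learning (ICL), a *demonstrator* and a *learner* face the same hidden task but respond to it differently. Anonymous (2026) describes their responses by two feature maps, $f$ and $g$, and asks when an $m$-dimensional representation followed by linear attention has zero population risk. Proposition 1 of that paper gives three conditions. The network must be able to represent $g$. The demonstrations must expose the task directions on which $g$ depends. Finally, $m\ge 2r-s$, where $r$ counts those directions and $s$ is the dimension of their overlap with the column space of $\mathbb E[fg^\top]$.

The original proof works with subspaces of $L^2$. It recasts the width condition as a codimension bound and proves that bound through a surjection between two quotient spaces. For the converse, it uses an orthonormal basis of functions, a basis of cosets, and a pseudoinverse.

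In this note, we take moments of the equation $g=Dh$ at the outset, after which every dimension count concerns ordinary matrices. **(i) One factorization serves both directions.** The identity $C_{fg}=\mathbb E[fh^\top]D^\top$ follows by substitution. **(ii) The width bound is one chain of inequalities.** The width $m$ is the inner dimension of this product, so it limits how much rank the product can lose. **(iii) The construction uses one basis.** That basis lies in the task space $\mathbb R^k$, and singular or zero moment matrices need no separate treatment.

## 2 RELATED WORK

**Realizability in Linear Attention.** Kim & Suzuki (2024, Section 2.3) characterize zero risk by membership in the Barron space when $f=g$ and $m=k$. The theorem for distinct feature maps and arbitrary width is due to Anonymous (2026), whose Appendix C.2 contains the only earlier proof known to us. We retain the layout of their representation: $r$ coordinates encode $g$, and $r-s$ more supply the missing task directions. Our contribution is to organize both implications around the moment factorization, which reduces their quotient-space count to the rank of a matrix product (Table 1).

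Table 1: **Ingredients of the two proofs.**

| Step | Anonymous (2026) | This note |
|---|---|---|
| Preparation | An operator on $L^2$, spans of coordinate functions, a Gram-rank identity, and a reformulated width condition | Substitute $g=Dh$ into two moments |
| Width bound | An induced surjection between quotient spaces | Rank–nullity for one matrix product |
| Representation | An orthonormal basis in $L^2$ and a basis of cosets | One basis of a subspace of $\mathbb R^k$ |
| Attention matrix | Compute the range of $\mathbb E[fh^\top]$ and use a pseudoinverse | Check that $r$ vectors lie in that range |
| Separate cases | $g=0$ and zero Barron mass | None |

**Barron Spaces and Rank Inequalities.** E et al. (2022, Proposition 1) show by reweighting that integrable ReLU mixtures have bounded representations. Kim & Suzuki (2024) and Anonymous (2026) use vector-valued versions of this fact. We use a small variant of the same idea, with a strictly positive weight. The rank bound in our necessity argument is Sylvester's classical inequality (Horn & Johnson, 2013, Section 0.4). We prove both facts where they are used.

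## 3 EXACT PREDICTION WITH DISTINCT FEATURE MAPS

### 3.1 Setting and Statement

We use the model of Anonymous (2026) with no additional hypotheses.

> **Assumptions**
>
> **Tasks and responses.** Let $x\sim\mathbb P$ take values in $\mathcal X\subset\mathbb R^d$, and let $f,g:\mathcal X\to\mathbb R^k$ satisfy $\mathbb E[\|x\|^2+\|f(x)\|^2+\|g(x)\|^2]<\infty$. A task is a random vector $\beta\in\mathbb R^k$ with $\mathbb E[\beta\beta^\top]=I_k$. At input $x$, the demonstrator responds with $\beta^\top f(x)$ and the learner with $\beta^\top g(x)$.
>
> **Sampling.** The inputs $x_1,\dots,x_n,x_q$ each have law $\mathbb P$. They and $\beta$ are mutually independent.
>
> **Learner.** With $\sigma(t)=\max(t,0)$, a probability measure $\mu$ on $\mathbb R^m\times\mathbb R^d$ defines the representation $h_\mu(x)=\int a\,\sigma(w^\top x)\,d\mu(a,w)$. The attention matrix is any $W\in\mathbb R^{m\times m}$.

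Put $A_h=\mathbb E[fh^\top]\in\mathbb R^{k\times m}$. For $h=h_\mu$, the prediction and its infinite-context risk are

$$
\widehat y_{q,n}=\frac1n\sum_{i=1}^n\beta^\top f(x_i)\,h(x_i)^\top Wh(x_q),
\qquad
\mathcal L_{\rm TF}(\mu,W)=\frac12\,\mathbb E\|g-A_hWh\|^2. \tag{1}
$$

The Barron space $\mathcal B$ consists of the functions $\phi(x)=\int\alpha\,\sigma(w^\top x)\,d\nu(\alpha,w)$, where $\nu$ is a probability measure on $\mathbb R\times\mathbb R^d$ with $\int|\alpha|\|w\|\,d\nu<\infty$. Equalities between functions are understood $\mathbb P$-almost surely, and $\mathcal R(M)$ denotes the column space of a matrix $M$.

**Proposition 1 (Heterogeneous realizability; Anonymous, 2026).** *Define*

$$
K_g=\mathbb E[gg^\top],\qquad C_{fg}=\mathbb E[fg^\top],\qquad \mathcal D_f=\{\mathbb E[f\phi]:\phi\in\mathcal B\}.
$$

*There exist $\mu$ and $W$ with $\operatorname{ess\,sup}_\mu\|a\|\|w\|<\infty$ and $\mathcal L_{\rm TF}(\mu,W)=0$ if and only if*

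$$
g\in\mathcal B^k,\qquad
\mathcal R(K_g)\subseteq\mathcal D_f,\qquad
\dim\big(\mathcal R(C_{fg})\cap\mathcal R(K_g)\big)\ge 2\dim\mathcal R(K_g)-m. \tag{2}
$$

### 3.2 The Moment Factorization

Suppose that $h$ is square-integrable and $g=Dh$ for some $D\in\mathbb R^{k\times m}$. Substituting into the definitions gives

$$
\boxed{\;C_{fg}=A_hD^\top,\qquad K_g=D\,\mathbb E[hg^\top].\;} \tag{3}
$$

Thus any representation that encodes $g$ already has the columns of $C_{fg}$ in the range of $A_h$. Zero risk requires the $r$-dimensional space $\mathcal R(K_g)$ to lie in that range too. Encoding $g$ takes $r$ coordinates and supplies $s$ of these directions, and each remaining direction costs one more coordinate. The total is $2r-s$. Appendix A gives the complete proof and a worked example.

## 4 CONCLUSION

Both directions of the heterogeneous realizability theorem follow from Equation (3). As a bound on rank, it gives the necessary width. As an inclusion of column spaces, it gives an attention matrix at that width.

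## A DEFINITIONS AND PROOFS

### A.1 Barron Space and Population Model

This subsection checks the standard facts that let us work with $h$ in place of $\mu$. Call $\mu$ *admissible* if $\operatorname{ess\,sup}_\mu\|a\|\|w\|<\infty$.

**Admissible representations.** *The set $\mathcal B$ is a linear subspace of $L^2(\mathbb P)$, and the maps $h_\mu$ with $\mu$ admissible are exactly the elements of $\mathcal B^m$.*

The bound $|\phi(x)|\le\|x\|\int|\alpha|\|w\|\,d\nu$ gives $\mathcal B\subseteq L^2(\mathbb P)$. If $\mu$ is admissible, the law of $(a_j,w)$ shows that the $j$th coordinate of $h_\mu$ is in $\mathcal B$.

Now take $\phi_1,\dots,\phi_N\in\mathcal B$, with measures $\nu_1,\dots,\nu_N$, and vectors $b_1,\dots,b_N\in\mathbb R^m$. Draw $j$ uniformly from $\{1,\dots,N\}$ and then $(\alpha,w)\sim\nu_j$. Let $\lambda$ be the law of $(a,w)=(N\alpha b_j,w)$. Put $\rho=1+\|a\|\|w\|$ and $Z=\int\rho\,d\lambda<\infty$. Let $\mu$ be the law of $(Za/\rho,w)$ under the probability measure $(\rho/Z)\,d\lambda$. It is admissible because $\|Za/\rho\|\|w\|\le Z$. The factors $Z/\rho$ and $\rho/Z$ cancel, so

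$$
h_\mu=h_\lambda=\sum_{j=1}^N b_j\phi_j .
$$

The case $m=1$ shows that $\mathcal B$ is linear. Taking the $b_j$ to be the coordinate vectors gives every element of $\mathcal B^m$.

**Population limit.** For $h\in\mathcal B^m$, all the moments above are finite by Cauchy–Schwarz. By the law of large numbers, $\widehat y_{q,n}\to\beta^\top A_hWh(x_q)$ almost surely. Since $\beta$ is independent of $x_q$ and $\mathbb E[\beta\beta^\top]=I_k$, half the mean squared error of this limit is the risk in (1).

### A.2 Proof of Proposition 1

*Proof.* Write $K=K_g$, $C=C_{fg}$, $r=\operatorname{rank}K$, and $s=\dim(\mathcal R(C)\cap\mathcal R(K))$. By Appendix A.1, we must show that (2) holds exactly when $g=A_hWh$ for some $h\in\mathcal B^m$ and some $W$.

**Necessity.** Suppose $g=Dh$ with $h\in\mathcal B^m$ and $D=A_hW$. Then $g\in\mathcal B^k$. By (3), both $\mathcal R(C)$ and $\mathcal R(K)$ lie in $\mathcal R(A_h)$. This space lies in $\mathcal D_f$, because $A_hc=\mathbb E[f\,(c^\top h)]$ for every $c\in\mathbb R^m$. Finally,

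$$
s\;\ge\;r+\operatorname{rank}C-\operatorname{rank}A_h\;\ge\;r+\operatorname{rank}D-m\;\ge\;2r-m. \tag{4}
$$

The first inequality is the dimension formula for two subspaces of $\mathcal R(A_h)$. The second holds because $C=A_hD^\top$, and applying $A_h$ to $\mathcal R(D^\top)$ lowers its dimension by at most $\dim\ker A_h=m-\operatorname{rank}A_h$. The third holds because $K=D\,\mathbb E[hg^\top]$.

**Sufficiency.** Suppose (2) holds. Choose an orthonormal basis $v_1,\dots,v_r$ of $\mathcal R(K)$ whose first $s$ vectors lie in $\mathcal R(C)$. Every $v\perp\mathcal R(K)$ satisfies $\mathbb E[(v^\top g)^2]=v^\top Kv=0$, so $g=\sum_{i=1}^r v_i\,(v_i^\top g)$.

For $s<i\le r$, use $v_i\in\mathcal D_f$ to pick $\phi_i\in\mathcal B$ with $\mathbb E[f\phi_i]=v_i$. Since $g\in\mathcal B^k$ and $m\ge 2r-s$, we can set

$$
h=(v_1^\top g,\dots,v_r^\top g,\ \phi_{s+1},\dots,\phi_r,\ 0,\dots,0)^\top\in\mathcal B^m,
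\qquad
D=[\,v_1\ \cdots\ v_r\ \ 0\,]\in\mathbb R^{k\times m},
$$

where any of the lists may be empty. Then $g=Dh$. For $i\le s$, Equation (3) gives $v_i\in\mathcal R(C)\subseteq\mathcal R(A_h)$. For $i>s$, the vector $v_i=\mathbb E[f\phi_i]$ is itself a column of $A_h$. Hence $A_hW=D$ can be solved column by column, and $A_hWh=Dh=g$. ∎

### A.3 An Example at the Width Threshold

Fix $r\ge1$ and $0\le s\le r$. Let $\mathbb P$ be uniform on the coordinate vectors of $\mathbb R^{2r}$, so that the functions $\psi_j(x)=\sqrt{2r}\,\sigma(x_j)\in\mathcal B$ are orthonormal. Take

$$
g=(\psi_1,\dots,\psi_r)^\top,\qquad f=(\psi_1,\dots,\psi_s,\ \psi_{r+1},\dots,\psi_{2r-s})^\top .
$$

Then $K_g=I_r$, $C_{fg}=\operatorname{diag}(I_s,0)$, and $\mathcal D_f=\mathbb R^r$, so the least width is $2r-s$. With $v_i$ the coordinate vectors and $\phi_i=f_i$, the construction gives $h=(\psi_1,\dots,\psi_{2r-s})^\top$ and

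$$
A_h=\begin{bmatrix}I_s&0&0\\0&0&I_{r-s}\end{bmatrix},\qquad
D=\begin{bmatrix}I_s&0&0\\0&I_{r-s}&0\end{bmatrix}.
$$

The matrix $W=A_h^\top D$ solves $A_hW=D$, and every inequality in (4) is an equality. The case $r=2$ recovers the three examples in Appendix C.3 of Anonymous (2026).
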